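# KY FAN'S BEST APPROXIMATION THEOREM UP TO A CONSTANT IN 2-UNIFORMLY CONVEX AND 2-UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a 2-uniformly convex and 2-uniformly smooth real Banach space, and let $C\subset E$ be nonempty, bounded, closed and convex. We prove that every nonexpansive mapping $V:C\to E$ has a point $x\in C$ with $\|Vx-x\|\le M\,d(Vx,C)$, where $M$ depends only on $E$. For $\kappa$-contractions in a $p$-uniformly smooth and $q$-uniformly convex space, the same holds with a factor of order $(1+\log\frac1{1-\kappa})^{1/p-1/q}$. This order is optimal over that class of spaces when $1<p<2\le q<p/(p-1)$. As an application, we solve a relaxed hierarchical variational inequality.

**Keywords.** Best approximation; Hierarchical variational inequality; Inward mapping; Martingale inequality; Nonexpansive mapping.

## 1. INTRODUCTION

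Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with normalized duality mapping $J$, and let $V:C\to E$. Consider the problem of finding $x^*\in C$ such that
$$\langle J(Vx^*-x^*),\,x^*-x\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
When $C$ is the fixed point set of another mapping, (1.1) is a hierarchical variational inequality; see [1] for Hilbert spaces. Ezeora and Ogbonna [2, Section 4] consider it in 2-uniformly convex and 2-uniformly smooth spaces, under the assumption that a solution exists. We ask what can be guaranteed in these spaces without that assumption.

Problem (1.1) is equivalent to $\|Vx^*-x^*\|=d(Vx^*,C)$, which is the conclusion of Ky Fan's best approximation theorem [3] for compact $C$ and continuous $V$. Fan's theorem has been extended under other compactness conditions [4], to condensing mappings on balls [5], and to nonexpansive mappings in Hilbert spaces [6]. The last two extensions use special properties of radial retractions and of Hilbert space projections. It is therefore natural to allow a factor $\Gamma\ge1$ and to look for $x\in C$ with
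$$\|Vx-x\|\le\Gamma\,d(Vx,C).\tag{1.2}$$
For a $\kappa$-contraction, the variational argument used for inward mappings [7, 8, 9] gives (1.2) for every $\Gamma>(1+\kappa)/(1-\kappa)$. We know of no better published bound for general convex sets outside Hilbert spaces. This bound says nothing about nonexpansive mappings.

In this paper, we show that in the spaces of [2] the factor $\Gamma$ can be taken independent of $\kappa$. The same factor serves all nonexpansive mappings on bounded closed convex sets. In an arbitrary Banach space, we reduce the factor for contractions to $O(1+\log\frac1{1-\kappa})$. For a $p$-uniformly smooth and $q$-uniformly convex space, the exponent of the logarithm drops to $1/p-1/q$. Examples show that this exponent is optimal when $1<p<2\le q<p/(p-1)$. In particular, uniform convexity and uniform smoothness alone do not give a bounded factor.

Section 2 collects definitions and lemmas. Section 3 contains the upper bounds and the examples. Section 4 applies them to hierarchical variational inequalities and to fixed points of mappings that are nearly inward.

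## 2. PRELIMINARIES

All Banach spaces are real. For $1<p\le2\le q<\infty$, the space $E$ is *$q$-uniformly convex* if its modulus of convexity satisfies $\delta_E(\varepsilon)\ge c\varepsilon^q$ for some $c>0$. It is *$p$-uniformly smooth* if, for some $k\ge1$,
$$\|x+y\|^p+\|x-y\|^p\le2\|x\|^p+2k^p\|y\|^p,\quad\forall x,y\in E.\tag{2.1}$$
This is equivalent to the modulus of smoothness being of power type $p$ [10]. We write $p'=p/(p-1)$.

A *$\kappa$-contraction* is a $\kappa$-Lipschitz mapping with $0\le\kappa<1$. We put
$$L_\kappa=1+\log\frac1{1-\kappa}.$$
The *inward set* of a convex set $C$ at $x\in C$ is $I_C(x)=\{x+t(y-x):y\in C,\ t\ge0\}$. It is convex and contains $C$.

The Hilbert space result that we extend is the following.

**Theorem 2.1.** [6] *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, and let $V:C\to H$ be nonexpansive with bounded range. Then $\|Vx-x\|=d(Vx,C)$ for some $x\in C$.*

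A 2-uniformly convex and 2-uniformly smooth space is isomorphic to a Hilbert space [11]. This does not reduce our problem to Theorem 2.1, because a change of norm destroys nonexpansiveness.

The first lemma is the variational argument mentioned in the introduction (cf. [7, 8, 9]).

**Lemma 2.1.** *Let $C$ be a nonempty closed convex subset of a Banach space $E$, and let $T:C\to E$ be a $\kappa$-contraction. For every $\Gamma>(1+\kappa)/(1-\kappa)$, there is $x\in C$ with $\|Tx-x\|\le\Gamma\,d(Tx,I_C(x))$.*

*Proof.* Put $f(x)=\|Tx-x\|$ and fix a small $\varepsilon>0$. Ekeland's principle [12] gives $x\in C$ with $f(x)\le f(z)+\varepsilon\|z-x\|$ for all $z\in C$. Let $y\in I_C(x)$. For small $t>0$, the point $z=x+t(y-x)$ lies in $C$, and
$$f(z)\le\kappa t\|y-x\|+(1-t)f(x)+t\|Tx-y\|.$$
Hence $f(x)\le(\kappa+\varepsilon)\|y-x\|+\|Tx-y\|$. Since $\|y-x\|\le f(x)+\|Tx-y\|$, we obtain $(1-\kappa-\varepsilon)f(x)\le(1+\kappa+\varepsilon)\|Tx-y\|$. □

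**Lemma 2.2.** [13; 14, Chapter 10] *Let $E$ be $p$-uniformly smooth and $q$-uniformly convex. There is a constant $M$ such that every finite $E$-valued martingale $f_0,\dots,f_N$, with differences $d_l=f_l-f_{l-1}$, satisfies*
$$\|f_N-f_0\|_{L_p}\le M\Big(\sum_l\|d_l\|_{L_p}^p\Big)^{1/p},\qquad\Big\|\Big(\sum_l\|d_l\|^q\Big)^{1/q}\Big\|_{L_p}\le M\|f_N\|_{L_p}.$$

**Lemma 2.3.** [15] *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex space $E$. If $V:C\to E$ is nonexpansive and $\inf_C\|Vx-x\|=0$, then $V$ has a fixed point.*

**Lemma 2.4.** (a consequence of [16, Theorem 1]) *Let $E$ be $q$-uniformly convex and let $1<p\le2$. On each bounded set, there is $c>0$ such that*
$$\tfrac12\|x\|^p+\tfrac12\|y\|^p-\|\tfrac12(x+y)\|^p\ge c\|x-y\|^q.$$

**Lemma 2.5.** [17] *There is a Lipschitz self-mapping $U$ of the closed unit ball of $\ell_2$ with $\inf_h\|h-Uh\|>0$.*

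## 3. MAIN RESULTS

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a Banach space $E$, and let $V:C\to E$. There is $x\in C$ such that*
$$\|Vx-x\|\le\Gamma\,d(Vx,I_C(x))\le\Gamma\,d(Vx,C)\tag{3.1}$$
*in each of the following cases.*

(I) *$E$ is 2-uniformly convex and 2-uniformly smooth, and either $V$ is a contraction, or $V$ is nonexpansive and $C$ is bounded. Here $\Gamma=M_E$.*

(II) *$E$ is $p$-uniformly smooth and $q$-uniformly convex, and $V$ is a $\kappa$-contraction. Here $\Gamma=M_EL_\kappa^{1/p-1/q}$.*

(III) *$E$ is arbitrary and $V$ is a $\kappa$-contraction. Here $\Gamma=ML_\kappa$.*

*The constant $M_E$ depends only on $E$ (and on $p,q$), and $M$ is absolute.*

The proof constructs a random point of $C$ by averaging on $N$ nested scales. On each scale, the fluctuation of the displacement is controlled by the fluctuation of the error needed to stay in $C$. Smoothness adds up the first kind of fluctuation, and convexity adds up the second. This pairing of smoothness and convexity is in the spirit of Ball's extension theorem [18], and the geometric sequence of scales resembles the recursive regularization of [19].

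*Proof.* The proof has five steps. In case (I), put $p=q=2$, and in case (III), put $p=1$. In Steps 1–4, we assume that $V$ is nonexpansive and that $C$ has finite diameter $D$.

**Step 1.** Construct an approximate resolvent.

For $u\in C$, apply Lemma 2.1 with $\Gamma=4$ to the $\frac12$-contraction $x\mapsto\frac12(u+Vx)$. Call the resulting point $Gu$, and put $Ru=u+VGu-2Gu$. The mapping $R$ is bounded. No continuity of $G$ will be needed. Since $I_C(Gu)$ is convex and contains $u$,
$$\|Ru\|\le4\,d(VGu,I_C(Gu)),\qquad\|VGu-Gu\|\le\|u-Gu\|+\|Ru\|.\tag{3.2}$$

Given $u,u'\in C$, write
$$w=u-u',\quad g=Gu-Gu',\quad v=VGu-VGu',\quad r=Ru-Ru'.$$
Then $2g=w+v-r$ and $\|v\|\le\|g\|$, so
$$\|g\|\le\|w\|+\|r\|.\tag{3.3}$$
By convexity, $2\|v\|^p\le2\|g\|^p\le\|w\|^p+\|v-r\|^p$. In cases (I) and (II), inequality (2.1) then gives $\|v+r\|^p\le\|w\|^p+2k^p\|r\|^p$. As $g+r=\frac12(w+v+r)$, it follows that
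$$\|g+r\|^p\le\|w\|^p+k^p\|r\|^p.\tag{3.4}$$

**Step 2.** Construct two martingales.

Fix integers $N,m\ge1$, and put $G_0=G$. Given $G_j:C\to C$ and $u\in C$, define
$$z^j_0(u)=u,\qquad z^j_{n+1}(u)=\tfrac12\big(u+G_jz^j_n(u)\big),\qquad G_{j+1}u=\frac1m\sum_{n=0}^{m-1}G_jz^j_n(u).$$
All these points belong to $C$.

Give $\Omega=\mathbb Z_m^N$ the uniform probability, and identify $\mathbb Z_m$ with $\{0,\dots,m-1\}$. Let $x_N:\Omega\to C$ be any constant function, and set
$$x_j(\omega)=z^j_{\omega_{j+1}}(x_{j+1}(\omega)),\qquad j=N-1,\dots,0.$$
Thus $x_j$ does not depend on $\omega_1,\dots,\omega_j$. Let $\mathbb E_j$ be the average over these $j$ coordinates, with $\mathbb E_0=I$. Put
$$g_j=G_j\circ x_j,\qquad b_j=\mathbb E_j(x_0-g_0),\qquad r_j=\mathbb E_j(R\circ x_0).$$
The definition of $G_{j+1}$ gives $g_{j+1}=\mathbb E_{j+1}g_j$. The sequences $b_N,\dots,b_0$ and $r_N,\dots,r_0$ are martingales.

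Until the end of this proof, the norm of an $E$-valued or scalar function is its $L_p$ norm. The symbol $o(1)$ denotes a number or a function whose norm tends to zero as $m\to\infty$ with $N$ fixed. All the functions above are bounded uniformly in $m$.

Let $\sigma_j$ act on functions by adding $1$ to $\omega_j$. The identity $2\sigma_{j+1}x_j=x_{j+1}+g_j$ holds except on the set $\{\omega_{j+1}=m-1\}$, which has probability $1/m$. Therefore
$$2\sigma_{j+1}x_j=x_{j+1}+g_j+o(1).\tag{3.5}$$
Applying $\mathbb E_{j+1}$ gives $\mathbb E_{j+1}(x_j-g_j)=\frac12(x_{j+1}-g_{j+1})+o(1)$. By induction,
$$b_j=2^{-j}(x_j-g_j)+o(1),\qquad\text{and so}\qquad\|b_N\|\le2^{-N}D+o(1).\tag{3.6}$$

**Step 3.** Compare $\beta_l=\|b_{l-1}-b_l\|$ with the numbers $\delta_s=\|r_{s-1}-r_s\|$.

Fix $1\le l\le N$. For a function $f$ on $\Omega$, define $\Delta f$ on $\Omega\times\mathbb Z_m$, again with the uniform probability, by
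$$\Delta f(\omega,t)=(\sigma_l^tf)(\omega)-f(\omega).$$
The operator $\Delta$ commutes with every $\mathbb E_j$ and $\sigma_j$, and has norm at most $2$. It annihilates the functions that do not depend on $\omega_l$, in particular $x_l$ and $r_l$. From (3.5) and convexity,
$$2\|\Delta x_j\|^p\le\|\Delta x_{j+1}\|^p+\|\Delta g_j\|^p+o(1),\qquad0\le j<l.\tag{3.7}$$

Put $\gamma_j=\|\Delta g_j\|-\|\Delta x_j\|$. Since $\Delta x_l=0$, (3.5) also gives $\|\Delta g_{l-1}\|=2\|\Delta x_{l-1}\|+o(1)$. The function $b_l$ is the average of $b_{l-1}$ over $\omega_l$. Hence Jensen's inequality and (3.6) yield
$$\beta_l\le\|\Delta b_{l-1}\|\le2^{1-l}\big(\|\Delta x_{l-1}\|+\|\Delta g_{l-1}\|\big)+o(1)=3\cdot2^{1-l}\gamma_{l-1}+o(1).\tag{3.8}$$

*Case (III).* Here $p=1$, and (3.3) gives $\gamma_0\le\|\Delta r_0\|\le2\|r_0\|$. Since $\|\Delta g_{j+1}\|\le\|\Delta g_j\|$, (3.7) gives $\gamma_{j+1}\le2\gamma_j+o(1)$. By (3.8),
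$$\beta_l\le6\|r_0\|+o(1).\tag{3.9}$$

*Cases (I) and (II).* Put
$$v_j=g_j+2^jr_j,\qquad\eta_j=\|\Delta v_j\|^p-\|\Delta x_j\|^p.$$
By (3.4), $\eta_0\le k^p\|\Delta r_0\|^p$. Observe that
$$v_{j+1}=\mathbb E_{j+1}(v_j+2^jr_j),\qquad g_j=v_j-2^jr_j.$$
Jensen's inequality and the integrated form of (2.1) therefore give
$$\|\Delta v_{j+1}\|^p+\|\Delta g_j\|^p\le2\|\Delta v_j\|^p+2k^p2^{jp}\|\Delta r_j\|^p.$$
Adding (3.7), we obtain
$$\eta_{j+1}\le2\eta_j+2k^p2^{jp}\|\Delta r_j\|^p+o(1).$$
With $\vartheta=2^{-1/p'}<1$, this recursion implies
$$2^{-jp}\eta_j\le2k^p\sum_{i=0}^j\vartheta^{p(j-i)}\|\Delta r_i\|^p+o(1).$$
Use the subadditivity of $t\mapsto t^{1/p}$ and the inequality $\|\Delta g_j\|\le\|\Delta v_j\|+2^j\|\Delta r_j\|$ to get
$$2^{-j}\gamma_j\le3k\sum_{i=0}^j\vartheta^{j-i}\|\Delta r_i\|+o(1).$$
For $i<l$, we have $\|\Delta r_i\|=\|\Delta(r_i-r_l)\|\le2\sum_{s=i+1}^l\delta_s$. Substitution into (3.8) gives
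$$\beta_l\le\frac{18k}{1-\vartheta}\sum_{s=1}^l\vartheta^{l-s}\delta_s+o(1).$$
By Young's inequality for convolutions,
$$\Big(\sum_l\beta_l^p\Big)^{1/p}\le\frac{18k}{(1-\vartheta)^2}\Big(\sum_s\delta_s^p\Big)^{1/p}+o(1).\tag{3.10}$$

**Step 4.** Select a point.

Put $\nu=1/p-1/q$ in cases (I) and (II), and $\nu=1$ in case (III). The constants $M_1,M_2$ below depend only on $E,p,q$, and are absolute in case (III). We claim that
$$\|b_0-b_N\|\le M_1N^\nu\|r_0\|+o(1).$$
In case (III), this follows by summing (3.9). In the other cases, Hölder's inequality and the second inequality of Lemma 2.2 give $(\sum_s\delta_s^p)^{1/p}\le MN^\nu\|r_0\|$. The claim then follows from (3.10) and the first inequality of that lemma.

Combining the claim with (3.2) and (3.6), we find
$$\|Vg_0-g_0\|\le2^{-N}D+M_2N^\nu\big\|d(Vg_0,I_C(g_0))\big\|+o(1).$$
Suppose that
$$0<\rho\le\inf_{x\in C}\|Vx-x\|\quad\text{and}\quad2^{-N}D\le\rho/4.\tag{3.11}$$
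For large $m$, the first and third terms on the right total at most half of the left side. Hence at least one value $x=g_0(\omega)$ satisfies
$$\|Vx-x\|\le2M_2N^\nu\,d(Vx,I_C(x)).\tag{3.12}$$

**Step 5.** Choose $N$.

Let $\rho=\inf_C\|Vx-x\|$. If $\rho=0$, then $V$ has a fixed point, and that point satisfies (3.1). For a contraction, this is because every minimizing sequence is Cauchy. Otherwise it is Lemma 2.3. So assume $\rho>0$.

In case (I), we have $\nu=0$. If $C$ is bounded, any $N$ satisfying (3.11) finishes the proof of that case.

Now let $V$ be a $\kappa$-contraction. Choose $u_0\in C$ with $\|Vu_0-u_0\|\le2\rho$. Let $B$ be the closed ball with centre $u_0$ and radius $2\rho/(1-\kappa)$, and put $C'=C\cap B$. Then $V(C')\subset B$. On $C'$, condition (3.11) holds with
$$N=\Big\lceil\log_2\frac{16}{1-\kappa}\Big\rceil\le5L_\kappa.$$
Thus (3.12) holds with $C'$ in place of $C$. It remains to check that
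$$d(Vx,I_{C'}(x))\le2\,d(Vx,I_C(x)),\qquad x\in C'.$$
Let $y\in I_C(x)$, and choose $t\in(0,1]$ such that $y_t=x+t(y-x)\in C$. The point $x+t(Vx-x)$ lies in $B$, at distance $t\|y-Vx\|$ from $y_t$. Hence the segment $[u_0,y_t]$ contains a point $y'\in C'$ with $\|y'-y_t\|\le t\|y-Vx\|$. Then $x+(y'-x)/t$ belongs to $I_{C'}(x)$ and is within $2\|y-Vx\|$ of $Vx$. □

We next show that the logarithm in (II) cannot be removed.

**Theorem 3.2.** *Let $1<p<2\le q<p'$. There are a $p$-uniformly smooth and $q$-uniformly convex Banach space $E$ and a constant $c>0$ with the following property. For every $\kappa<1$ sufficiently close to $1$, there are a nonempty bounded closed convex set $C\subset E$ and a fixed point free $\kappa$-contraction $V:C\to E$ such that*
$$\|Vx-x\|\ge cL_\kappa^{1/p-1/q}\,d(Vx,C),\quad\forall x\in C.$$

*Proof.* Let $H=\ell_2$, with norm $|\cdot|$, and let $\|\cdot\|_s$ denote the norm of $\ell_s(H)$. The letters $c$ and $M$ denote positive constants that depend only on $p,q$ and may change from line to line. We proceed in three steps.

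**Step 1.** Construct an auxiliary mapping $Z:\ell_{p'}(H)\to\ell_1(H)$.

For $\lambda\ge0$, put $T_\lambda h=(|h|-\lambda)_+h/|h|$ and $T_\lambda0=0$. This mapping is 1-Lipschitz in $h$ and in $\lambda$, and we apply it to sequences coordinatewise. For $\alpha\in\ell_{p'}(H)$, define
$$m_j=\sup_{i\ge j}|\alpha_i|,\qquad Z(\alpha)_j=T_{m_{j+1}}\alpha_j.$$
Then $|Z(\alpha)_j|=m_j-m_{j+1}$, and $Z(t\alpha)=tZ(\alpha)$ for real $t$. We claim that
$$\|Z(\alpha)-Z(\beta)\|_{q'}\le MQ^{1/p'},\qquad Q=\sum_j(|\alpha_j|+|\beta_j|)^{p'-2}|\alpha_j-\beta_j|^2.\tag{3.13}$$

First, for sequences supported in $\{1,\dots,n\}$,
$$\|Z(\alpha)-Z(\beta)\|_2\le2\|\alpha-\beta\|_2.\tag{3.14}$$
By continuity, we may assume that $|\alpha_1|,\dots,|\alpha_n|$ are distinct and nonzero. The squared lengths of the coordinates are quadratic polynomials along the segment $[\alpha,\beta]$. So this segment splits into finitely many pieces inside which these lengths are distinct, nonzero and in a fixed order. On such a piece, $Z$ has a fixed support $j_1<\dots<j_s=n$. For $i<s$, the number $m_{j_i+1}$ is the length of coordinate $j_{i+1}$, while $m_{n+1}=0$. The change in coordinate $j_i$ of $Z$ is therefore at most the sum of the changes in coordinates $j_i$ and $j_{i+1}$ of its argument, the latter being absent for $i=s$. This proves (3.14) on each piece, and hence on the segment.

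Next, $Z(T_\lambda\alpha)_j$ is a nonnegative multiple of $\alpha_j$ whose length is the measure of $[m_{j+1},m_j]\cap[\lambda,\infty)$. Consequently,
$$\|Z(T_\lambda\alpha)-Z(T_\mu\alpha)\|_1\le|\lambda-\mu|.\tag{3.15}$$
For $\lambda>0$, the sequences $T_\lambda\alpha$ and $T_\lambda\beta$ are finitely supported, and
$$\|T_\lambda\alpha-T_\lambda\beta\|_2^2\le\lambda^{2-p'}Q.$$
Assume $Q>0$, take $\lambda=Q^{1/p'}$, and set $d_n=Z(T_{2^n\lambda}\alpha)-Z(T_{2^n\lambda}\beta)$ for $n\ge0$. Then $d_n=0$ for large $n$. By (3.14) and (3.15),
$$\|d_n-d_{n+1}\|_1\le2\lambda2^n,\qquad\|d_n-d_{n+1}\|_2\le4\lambda2^{n(1-p'/2)}.$$
The inequality $\|\cdot\|_{q'}\le\|\cdot\|_1^{1-2/q}\|\cdot\|_2^{2/q}$ gives
$$\|d_n-d_{n+1}\|_{q'}\le4\lambda2^{n(1-p'/q)}.$$
These bounds are summable because $q<p'$. Also $\|Z(\alpha)-Z(\beta)-d_0\|_1\le2\lambda$ by (3.15). This proves (3.13).

**Step 2.** Construct the norm.

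We use the convex envelope formula of [20]. Let $E=\ell_p(H)\oplus\ell_q(H)$, and put
$$\|(a,y)\|_0^p=\|a\|_p^p+\|y\|_q^p.$$
This norm satisfies (2.1), since both summands do. For $a\in\ell_p(H)$, define
$$\begin{gathered}f(a)=\tfrac1p\|a\|_p^p,\qquad J_pa=(|a_j|^{p-2}a_j)_j,\qquad\xi_a=(J_pa,Z(J_pa))\in E^*,\\ \ell_a(z)=f(a)+\langle\xi_a,z-(a,0)\rangle.\end{gathered}$$

Let $\alpha=J_pa$ and $\beta=J_pb$. The Hessian of $|\cdot|^{p'}/p'$ at $h$ is at least $|h|^{p'-2}I$. So Taylor's formula gives
$$f(a)-\ell_b(a,0)=\tfrac1{p'}\|\beta\|_{p'}^{p'}-\tfrac1{p'}\|\alpha\|_{p'}^{p'}-\langle\beta-\alpha,a\rangle\ge cQ.$$
Since $\|\alpha-\beta\|_{p'}^{p'}\le Q$, (3.13) shows that $\xi_a-\xi_b$ has norm at most $MQ^{1/p'}$. By Young's inequality, there is a constant $M_0$ such that
$$\ell_a(z)-\ell_b(z)\ge cQ-MQ^{1/p'}\|z-(a,0)\|_0\ge-M_0\|z-(a,0)\|_0^p.$$
Thus $\psi_a(z)=\ell_a(z)+M_0\|z-(a,0)\|_0^p$ dominates every $\ell_b$. Define
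$$\Psi(z)=\inf\sum_it_i\psi_{a^i}(z^i),$$
where the infimum runs over all finite convex combinations $z=\sum_it_iz^i$ and all $a^i\in\ell_p(H)$.

The function $\Psi$ is convex, and $\ell_b\le\Psi\le\psi_a$ for all $a,b$. In particular, $0\le\Psi\le M_0\|\cdot\|_0^p$, $\Psi(a,0)=f(a)$, and $\xi_a\in\partial\Psi(a,0)$. The identity $\psi_{ta}(tz)=|t|^p\psi_a(z)$ gives $\Psi(tz)=|t|^p\Psi(z)$. Replacing every $z^i$ by $z^i\pm h$ shows that
$$\Psi(z+h)+\Psi(z-h)\le2\Psi(z)+M\|h\|_0^p.$$
It follows that
$$\|z\|^p=p\Psi(z)+\|z\|_0^p$$
defines an equivalent norm on $E$ which satisfies (2.1).

The space $\ell_p(H)$ is 2-uniformly convex, and $\ell_q(H)$ is $q$-uniformly convex. Apply Lemma 2.4 to both, and use the convexity of $\Psi$. This gives $\|\frac12(z+z')\|^p\le1-c\|z-z'\|^q$ whenever $\|z\|,\|z'\|\le1$. So the new norm is $q$-uniformly convex. We also record that
$$\|(a,0)\|^p=2\|a\|_p^p,\qquad\big(2J_pa,Z(J_pa)\big)\in\partial\big(\tfrac1p\|\cdot\|^p\big)(a,0).\tag{3.16}$$

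**Step 3.** Construct the mapping.

Let $F=I-U$, with $U$ as in Lemma 2.5. Let $L$ be a Lipschitz constant of $F$, and put $\Lambda=2p'(2L+1)$. For $N\ge1$, define
$$C=\{(a,0):|a_j|\le2^{-j}\text{ for }j\le N,\ a_j=0\text{ for }j>N\},$$
$$A(a,0)=\big((F(2^ja_j))_{j\le N},\ \Lambda(2^ja_j)_{j\le N}\big),$$
where the remaining coordinates are zero.

Let $x,x'\in C$ and write $x-x'=(w,0)$. Put $n_j=\max_{i\ge j}|w_i|$. Then
$$\langle Z(J_pw)_j,w_j\rangle=(n_j^{p-1}-n_{j+1}^{p-1})n_j\ge\tfrac1{p'}(n_j^p-n_{j+1}^p).$$
Summation by parts gives $\sum_j2^j(n_j^p-n_{j+1}^p)\ge\frac12\sum_j2^j|w_j|^p$. If $\zeta$ is the subgradient (3.16) at $(w,0)$, we conclude that
$$\langle\zeta,Ax-Ax'\rangle\ge\Big(\frac{\Lambda}{2p'}-2L\Big)\sum_j2^j|w_j|^p\ge\|x-x'\|^p.$$
Moreover, $\|Ax-Ax'\|\le M2^N\|x-x'\|$.

Set $V=I-\tau A$ with $\tau>0$. Inequality (2.1) and the subgradient inequality yield
$$\|Vx-Vx'\|^p\le\big(1-p\tau+M\tau^p2^{Np}\big)\|x-x'\|^p.$$
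Take $\tau=c_02^{-Np'}$, where $c_0\in(0,1]$ is so small that $Mc_0^{p-1}\le p-1$. Then $V$ is a $(1-\tau/p)$-contraction.

For $j\le N$, we have $\tau2^j\le1$, and
$$a_j-\tau F(2^ja_j)=(1-\tau2^j)a_j+\tau2^j\cdot2^{-j}U(2^ja_j)$$
has length at most $2^{-j}$. So the point obtained from $Vx$ by deleting its second component lies in $C$. Together with Lemma 2.5, this shows that, for every $x\in C$,
$$d(Vx,C)\le M\tau N^{1/q},\qquad\|Vx-x\|\ge c\tau N^{1/p}.\tag{3.17}$$
Given $\kappa$ close to $1$, take the largest $N$ with $1-\tau/p\le\kappa$. Then $N\ge cL_\kappa$, and (3.17) completes the proof. □

**Corollary 3.1.** *For every $\Gamma\ge1$, there are a 2-uniformly convex and 2-uniformly smooth space $E$, a nonempty bounded closed convex set $C\subset E$, and a contraction $V:C\to E$ for which (1.2) has no solution. Thus the constant in Theorem 3.1(I) must depend on the space.*

*Proof.* In the example above, $C$ and $V(C)$ lie in the subspace formed by the first $N$ coordinates of both summands. This subspace has an equivalent Hilbert norm $\|\cdot\|_H$. On it, put
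$$\|z\|_\varepsilon^2=\inf_w\big\{\|w\|^2+\varepsilon^{-1}\|z-w\|_H^2\big\}+\varepsilon\|z\|_H^2.$$
This norm is 2-uniformly smooth and 2-uniformly convex, and $\|z\|_\varepsilon/\|z\|\to1$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, the mapping $V$ remains a contraction, and (3.17) persists with a loss of a factor $2$. Now take $N$ large. □

**Remark 3.1.** Letting $p\to1$ and $q\to\infty$ with $q<p'$ shows that $L_\kappa$ in (III) cannot be replaced by any smaller power of $L_\kappa$. For the usual norm of $L_s$, $1<s<\infty$, case (II) gives the exponent $|1/s-1/2|$. We do not know whether a logarithm is needed in $L_s$, $s\ne2$. We also do not know whether the exponent in (II) is optimal when $q\ge p'$ and $q>2$.

## 4. THE APPLICATION

Let $K$ be a nonempty closed convex subset of a smooth and strictly convex Banach space $E$. Put $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$. A mapping $S:K\to K$ is *relatively quasi-nonexpansive* if its fixed point set $F(S)$ is nonempty and $\phi(z,Sx)\le\phi(z,x)$ for all $z\in F(S)$ and $x\in K$. The set $F(S)$ is then closed and convex; see [21] and [2, Lemma 2.10].

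**Definition 4.1.** Let $V:K\to E$ and $\Gamma\ge1$. A point $x^*\in F(S)$ is a *$\Gamma$-solution* of the hierarchical variational inequality for $S$ and $V$ if there is $\xi\in E^*$ such that
$$\|\xi\|=\|Vx^*-x^*\|,\qquad\langle\xi,Vx^*-x^*\rangle\ge\Gamma^{-1}\|Vx^*-x^*\|^2,\tag{4.1}$$
$$\langle\xi,x^*-x\rangle\ge0,\quad\forall x\in F(S).\tag{4.2}$$

For $\Gamma=1$, condition (4.1) says that $\xi=J(Vx^*-x^*)$, and we recover (1.1) with $C=F(S)$. For larger $\Gamma$, the variational inequality (4.2) is still exact, but its functional norms $Vx^*-x^*$ only up to the factor $\Gamma$.

**Theorem 4.1.** *Let $E$ be 2-uniformly convex and 2-uniformly smooth, and let $S:K\to K$ be relatively quasi-nonexpansive. Suppose that $V:K\to E$ is a contraction, or that $V$ is nonexpansive and $F(S)$ is bounded. Then an $M_E$-solution exists, where $M_E\ge1$ is the constant of Theorem 3.1(I).*

*Proof.* Apply Theorem 3.1(I) to $C=F(S)$, and let $x^*$ be the resulting point. If $Vx^*=x^*$, take $\xi=0$. Otherwise, $Vx^*-x^*$ is at distance at least $\|Vx^*-x^*\|/M_E$ from the convex cone $I_C(x^*)-x^*$. The Hahn–Banach theorem gives a functional of norm one that is nonpositive on this cone and whose value at $Vx^*-x^*$ is at least that distance. Multiply it by $\|Vx^*-x^*\|$ to obtain $\xi$. □

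The classical weak inwardness condition [7] requires $d(Vx,I_C(x))=0$ for all $x\in C$. In the spaces of [2], it can be relaxed by a fixed relative error.

**Corollary 4.1.** *Let $E$ be 2-uniformly convex and 2-uniformly smooth, and let $0\le\varepsilon<1/M_E$. Let $C\subset E$ be nonempty, bounded, closed and convex. If $V:C\to E$ is nonexpansive and*
$$d(Vx,I_C(x))\le\varepsilon\|Vx-x\|,\quad\forall x\in C,$$
*then $V$ has a fixed point. In the spaces of Theorem 3.2, this statement is false for every $\varepsilon>0$, even for contractions.*

*Proof.* The point given by Theorem 3.1(I) satisfies $\|Vx-x\|\le M_E\varepsilon\|Vx-x\|$, so it is fixed. The last assertion follows from Theorem 3.2 with $\kappa$ close to $1$. □
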